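# Cubes, Boxes and Balls: Sharp Worst-Case Error Exponents for Kino-PAX⁺ on Regular Underactuated Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kino-PAX⁺ keeps the cheapest node in each cube of a fixed grid, and its analysis bounds the excess cost by a multiple of the cube diameter $\delta$. We ask whether the *shape* of the regions matters, and show that it changes the exponent of $\delta$. We consider regular problems: the optimal trajectory has clearance and interior controls, and the cost-to-go is smooth near it. The state has dimension $n$, and one edge can adjust $r\le n-2$ directions to first order. For the cubic grid, the worst-case limiting excess cost is of order $\delta^{2/3}$, and no decomposition is worse. Among randomized decompositions into $O(\delta^{-n})$ regions of diameter at most $\delta$, the best exponent is $2n/(3n-r-1)$ for axis-parallel boxes and $2(n+r)/(3n+r-2)$ for arbitrary shapes. Adding at most one random ball per cube attains the latter up to a logarithm. The upper bounds hold for every branching factor, with the problem fixed before the decomposition is drawn. The lower bounds hold for large branching factors.

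## I. Introduction

Kinodynamic sampling-based motion planners grow a tree by forward propagation of random controls. To improve solution cost without expanding every node, many of them divide the state space into regions and expand only the cheapest node of each. SST [2] builds its regions from witness balls, one at a time. Kino-PAX⁺, due to Perrault, Ho and Lahijanian [1], replaces these by a fixed grid of cubes that thousands of threads can update at once.

The analysis in [1] uses only the diameter $\delta$ of a region. It arrives at the cost bound $c^*(1+K_c\delta/C_\Delta)$, where $K_c$ is a Lipschitz constant and $C_\Delta$ is the cost of a reference segment. On that account, all regions of the same diameter are equally good. This leaves a question: *does the shape of the regions affect the cost to which the planner converges, and if so, which shape is best?*

In this paper, we answer the question for regular problems (Definition 1) in which one edge can adjust $r\le n-2$ of the $n$ state directions. The mechanism is as follows. A constant-control edge of duration $h$ loses about $h^3$ against the optimum, so a solution made of such edges loses about $h^2$. The endpoints reachable at this loss form a patch of size $h\times(h^2)^{r-1}$.

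A new node can be displaced by a marginally cheaper node anywhere in its region. This is harmless if it lands within depth $h^3$ of the rear of the region, where the cost-to-go is largest. The rear of a box is a corner of width $w=h^3$. The rear of a ball is a much wider cap, with $w=\sqrt{h^3\delta}$. Among $\delta^{-n}$ randomly placed regions, the patch meets such a target when

$$h^{2r-1}w^{\,n-r}\approx\delta^n. \tag{1}$$

Solving for $h^2=\delta^\alpha$ gives

$$\alpha_{\rm box}=\frac{2n}{3n-r-1},\qquad \alpha_{\rm ball}=\frac{2(n+r)}{3n+r-2}.$$

For $1\le r\le n-2$, these satisfy $2/3<\alpha_{\rm box}<\alpha_{\rm ball}\le1$. A cubic grid does worse than both, because its corners line up and the patch can pass between them.

Our contributions, all for regular problems, are: (i) two problem-independent random decompositions that attain these exponents up to a logarithm, with no other change to the planner (Theorem 1); (ii) a proof that the worst-case exponent of the cubic grid is $2/3$, together with one minimum-time problem on which no linear bound holds (Theorem 2 and Corollary 1); and (iii) matching lower bounds for axis-parallel boxes and for arbitrary Borel regions, given $O(\delta^{-n})$ regions of diameter at most $\delta$ (Theorem 3). The lower bounds apply to the randomized planner itself, over an infinite run, when its branching factor is large.

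**Table I.** Sharp worst-case exponents on regular problems. The last two columns use the dimensions of the systems benchmarked in [1].

| Regions | Exponent | $n=6,\ r=4$ | $n=12,\ r=5$ |
|---|---|---|---|
| Cubic grid | $2/3$ | $2/3$ | $2/3$ |
| Best axis-parallel boxes | $\alpha_{\rm box}$ | $12/13$ | $4/5$ |
| Best shapes | $\alpha_{\rm ball}$ | $1$ | $34/39$ |

For $n=6$ and $r=4$, the number of regions needed for worst-case excess cost $\epsilon$ thus falls from order $\epsilon^{-9}$ to order $\epsilon^{-6}$, up to logarithms.

### A. Related Work

*Dominance Pruning.* Keeping one node per cell goes back to Barraquand and Latombe [3]. Paden and Frazzoli [4] prove convergence of a deterministic version under grid refinement. Deshpande and How [5] give finite-sample guarantees with pruning for differentially flat systems. Closest to our lower bounds is the work of Moncton and Frew [6], who observe that cheap nodes can permanently "crowd out" nodes near the optimal trajectory. They argue that near-optimality survives, and apply the argument to a grid planner [7]. We quantify what crowding out costs. To our knowledge, no earlier work derives a shape-dependent exponent or a lower bound over all decompositions.

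*Design of Cells.* In symbolic control, Weber, Rungger and Reissig [8] optimize the aspect ratio of grid cells. Calbert, Egidio and Jungers [9] build non-uniform cells from the dynamics. Our decompositions use no information about the problem. Curvature also improves accuracy in max-plus methods, through quadratic basis functions [10].

*Techniques.* The balance $h^2+\delta/h$ behind the $\delta^{2/3}$ upper bound is standard for semi-Lagrangian schemes [11]. Volume counts like (1) appear in the study of smooth curves through random points [12]. Lemma 5 adapts Minty's parametrization of monotone sets [13]. Lemma 6 combines path counting with the idea, familiar from differentiability theory [14], that a curve can be perturbed to avoid most of a porous set.

## II. Problem Formulation

Consider the system $\dot x=f(x,u)$, with states in a box $X\subset\mathbb R^n$ and controls in a box $U\subset\mathbb R^m$. A solution starts at $x_{\rm init}$, stays in $X_{\rm valid}$ and ends in $X_{\rm goal}$. Its cost is $\int\ell(x,u)\,dt$ with $\ell>0$ continuous, and $c^*$ is the optimal cost. We write $\varphi(x,u,\tau)$ for the state reached from $x$ by holding $u$ for time $\tau$.

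**Definition 1 (Regular problem).** Fix $L\ge1$ and $1\le r\le n-2$. Suppose $m\le L$, and that $X$ and $U$ lie within distance $L$ of the origin. The problem is *regular of rank $r$* if there are a function $\Psi$, a feedback $\kappa$, and a trajectory $x^*:[0,T]\to X$ of $\dot x=f(x,\kappa(x))$ from $x_{\rm init}$, with $0<T\le L$, such that the $1/L$-neighborhood $\Omega$ of $x^*$ is valid and the following hold on $\Omega\times U$.

1. The maps $f$, $\partial_uf$, $\nabla\Psi$ and $\kappa$ are bounded by $L$ and $L$-Lipschitz. Also $1/L\le\ell\le L$, and $U$ contains the ball of radius $1/L$ about $\kappa(x)$.
2. The *gap* $g=\ell+\langle\nabla\Psi,f\rangle$ satisfies $0\le g(x,u)\le L|u-\kappa(x)|^2$. Also $\Psi(x_{\rm init})=c^*$, $\Psi(x^*(T))=0$, and $\{x\in\Omega:\Psi(x)\le0\}\subseteq X_{\rm goal}$.
3. For each $x$ there is an $m\times(r-1)$ matrix $A$ with $\|A\|\le1$ such that the $n\times r$ matrix $[\,f\ \ \partial_uf\,A\,]$, evaluated at $(x,\kappa(x))$, has least singular value at least $1/L$.

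This is the classical setting of a smooth cost-to-go $\Psi$ with an interior optimal feedback $\kappa$. The rank counts the duration and the independent controls. For example, a moving 6D double integrator has $r=4$. A trajectory in $\Omega$ from $x$ to $y$ has cost

$$\Psi(x)-\Psi(y)+\textstyle\int g\,dt. \tag{2}$$

**Definition 2 ($\delta$-decomposition).** A *$\delta$-decomposition* is a finite partition of $X$ into Borel regions of diameter at most $\delta$.

We use only three properties of Kino-PAX⁺, which follow from Algorithms 1–4 of [1].

- **(P1)** In each iteration, each expanded node generates at least $\lambda$ candidates $\varphi(x,u,\tau)$, with $(u,\tau)$ independent and uniform on $U\times(0,T_{\rm prop}]$.
- **(P2)** The value $\mathrm{cost}(R)$ is the least cost of any valid candidate that has so far ended in region $R$. A valid candidate enters the tree exactly when its cost equals $\mathrm{cost}(R)$ at the end of its iteration. A tree node in $R$ whose cost equals the current $\mathrm{cost}(R)$ is a *holder* of $R$.
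- **(P3)** The root is expanded infinitely often. Once $\mathrm{cost}(R)<\infty$, a current holder of $R$ is expanded in infinitely many iterations.

Property (P3) holds because a new holder starts active, and a dormant holder is eventually reactivated unless it is replaced. Let $Y$ be the limit of the best solution cost as the number of iterations tends to infinity.

**Problem 1 (Optimal Decomposition).** Choose a possibly random $\delta$-decomposition with $O(\delta^{-n})$ regions, independently of the planning problem, to minimize the worst-case order of $Y-c^*$ over regular problems of rank $r$.

Throughout, $C$ denotes a constant depending only on $n$, $L$ and $T_{\rm prop}$, which may change between lines. The parameters $\delta$ and $h$ are small enough in terms of all fixed quantities.

## III. Bead Decompositions

Tile $\mathbb R^n$ by cubes of side $\Delta=\delta/\sqrt n$, and put $\rho=\Delta/8$. Let $K$ be either the closed ball of radius $\rho$ about the origin (*round beads*) or the cube $[-\rho,\rho]^n$ (*cubic beads*).

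**Algorithm 1: Bead decomposition**

1. In each cube $Q$, draw an independent uniform point $\zeta_Q$.
2. Keep the bead $\zeta_Q+K$ if $|\zeta_Q-\zeta_{Q'}|_\infty>2\rho$ for all $Q'\ne Q$.
3. Return the kept beads and what remains of each cube, all intersected with $X$.

Kept beads are disjoint, so this is a $\delta$-decomposition with at most two regions per cube. For cubic beads, we also cut each remainder along the hyperplanes of the bead faces that meet it. All regions are then axis-parallel boxes, and there are still $O(\delta^{-n})$ of them.

The decomposition is fixed before the search starts. A thread locates a state by testing at most $2^n$ nearby beads, and then performs the same single atomic update as in [1].

## IV. Analysis

### A. Upper Bounds

We begin with the property that a decomposition should have. The constant $C_0=C_0(n,L)\ge L$ is fixed in the proof of Lemma 2.

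**Definition 3 (Safety).** A point $y$ is *$h$-safe* if $\Psi(y')\le\Psi(y)+C_0h^3$ for every $y'$ in its region. A decomposition is *$h$-safe* if, for every $x$ within $1/(2L)$ of $x^*$, there are $u$ with $|u-\kappa(x)|\le2h$ and $\tau\in[h,2h]$ such that all points within $h^3/4$ of $\varphi(x,u,\tau)$ are $h$-safe.

**Lemma 1.** If $\delta\le h^2$ and a $\delta$-decomposition is $h$-safe for a regular problem, then $Y\le c^*+Ch^2$ almost surely, for every $\lambda\ge1$.

*Proof.* For a large constant $C'$, let $e_0=0$ and $e_{i+1}=(1+C'h)e_i+C'h^2$. Then $e_i\le C''h$ for $i\le L/h+1$, with $C''$ another constant. Call a state–cost pair $(x,c)$ *$i$-good* if

$$\Psi(x)>0,\qquad c+\Psi(x)\le c^*+iC'h^3,\qquad |x-x^*(t)|\le e_i\ \text{ for some }t\in[ih,T].$$

The root is $0$-good, and no pair is $i$-good for $i>L/h$. Put $M=L(C''+2)+3L^2$, and consider one sample from an $i$-good node $(x,c)$. All edges considered below stay within $O(h)$ of $x^*$, so they are valid.

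*Case 1: $\Psi(x)>Mh$.* Since $\Psi(x^*(t))\le L(T-t)$, we have $t+2h\le T$. With probability at least $h^{3(m+1)}/C$, the sample has $\tau\in[h,2h]$ and lies within $h^3/C$ of the pair in Definition 3. Its endpoint $y$ is then $h$-safe.

Along this edge $|u-\kappa|\le Ch$, so $\int g\le Ch^3$. Let $y'$ lie in the region of $y$, and let $c'$ be at most the cost of the candidate. By (2) and safety,

$$c'+\Psi(y')\le c+\Psi(x)+C'h^3.$$

Grönwall's inequality and $|y'-y|\le h^2$ give $|y'-x^*(t+\tau)|\le e_{i+1}$. Finally, $\Psi(y')\ge Mh-L(2Lh+\delta)>0$. Hence *every* holder of that region, from this iteration on, is $(i+1)$-good.

*Case 2: $0<\Psi(x)\le Mh$.* Under any constant $u$ with $|u-\kappa(x)|\le h$, the derivative $\dot\Psi=g-\ell$ lies in $[-L,-1/(2L)]$ for times $O(h)$. So there is an interval of durations, of length at least $\delta$ and contained in $(0,Ch]$, for which the endpoint satisfies $-2L\delta\le\Psi\le-L\delta$. The whole region of such an endpoint lies in the goal. By (2), its holder is then a solution of cost at most $c^*+Ch^2$.

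In both cases the success probability has a positive lower bound that does not depend on the node. By (P3), a success almost surely occurs from the root, and likewise from any region whose holders are all $i$-good. Case 1 can raise $i$ at most $L/h$ times, so a success in Case 2 eventually occurs. ∎

**Lemma 2.** Fix a regular problem of rank $r$. Let $\alpha=\alpha_{\rm ball}$ for round beads and $\alpha=\alpha_{\rm box}$ for cubic beads, and let $h^2=\delta^\alpha\log(1/\delta)$. Then the bead decomposition is $h$-safe with probability at least $1-\delta$.

*Proof.* Put $\eta=h^3$. Let $w=\sqrt{\eta\delta}$ for round beads and $w=\eta$ for cubic beads. Since $2/3<\alpha\le1$, we have $\eta\le\rho$ and $\delta\le h^2$.

*Step 1: the rear of a bead.* Fix $x$ within $1/(2L)$ of $x^*$. Evaluate $f_0=f$ and $F=\partial_uf\,A$ at $(x,\kappa(x))$, and let $e=\nabla\Psi(x)/|\nabla\Psi(x)|$. As $g(x,\kappa(x))=0$, we have $|\langle e,f_0\rangle|\ge L^{-2}$. Let $V$ be the orthogonal complement of the range of $[f_0\ F]$, so that $\dim V=n-r$. For $\xi\in V$ define

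$$\Pi\xi=\xi-\frac{\langle e,\xi\rangle}{\langle e,f_0\rangle}f_0.$$

Then $\Pi\xi\perp e$ and $|\Pi\xi|\le C|\xi|$.

Put $k_0=(\rho-\eta)e$ for round beads. For cubic beads put $k_0=(\rho-\eta)\,\mathrm{sign}(e)$, taken coordinatewise. If $|\xi|\le w/C$ with $C$ large, then $K$ contains the ball of radius $\eta/2$ about $k_0+\Pi\xi$. For the cube this follows from $|\Pi\xi|\le\eta/2$. For the ball it follows from $|\Pi\xi|^2\le\eta\rho/4$ and

$$(\rho-\eta)^2+\eta\rho/4\le(\rho-\eta/2)^2.$$

Every $k$ in this small ball satisfies $\langle e,k'-k\rangle\le C\eta$ for all $k'\in K$.

*Step 2: useful bead centers.* For $\tau\in[h,2h]$, $\beta\in\mathbb R^{r-1}$ with $|\beta|\le h^2$, and $\xi\in V$ with $|\xi|\le w/C$, set

$$\Theta(\tau,\beta,\xi)=\varphi\big(x,\kappa(x)+A\beta/h,\tau\big)-k_0-\Pi\xi.$$

Let $S$ be the image of $\Theta$. Suppose a kept bead has its center in $S$. Then it contains the $\eta/2$-ball about the corresponding endpoint $\varphi$. On that bead $|\nabla\Psi-\nabla\Psi(x)|\le Ch$. So for $y$ in the small ball and $y'$ in the bead,

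$$\Psi(y')-\Psi(y)\le C\eta+Ch\delta\le C_0h^3,$$

which fixes $C_0$. Every such $y$ is therefore $h$-safe.

*Step 3: the volume of $S$.* Since $f$ and $\partial_uf$ are Lipschitz,

$$\begin{aligned}\Theta(\tau,\beta,\xi)-\Theta(\tau',\beta',\xi')={}&f_0(\tau-\tau')+\tfrac\tau hF(\beta-\beta')-\Pi(\xi-\xi')\\&+O(h)\big(|\tau-\tau'|+|\beta-\beta'|\big).\end{aligned}$$

The $V$-component of the first line controls $\xi-\xi'$. By the rank condition and $\tau/h\in[1,2]$, the remaining component then controls $\tau-\tau'$ and $\beta-\beta'$. Thus $\Theta$ is injective with a $C$-Lipschitz inverse, and

$$\mathrm{vol}(S)\ge h^{2r-1}w^{n-r}/C\ge\delta^n\log^2(1/\delta)/C.$$

The last step holds because $h^{2r-1}w^{n-r}$ equals $\delta^n$ at $h=\delta^{\alpha/2}$ and, for fixed $\delta$, is a power of $h$ with exponent at least $4$.

*Step 4: probability.* Given $\zeta_Q$, its bead is discarded with probability at most $(4\rho/\Delta)^n\le1/2$. Hence $Q$ supplies a kept center in $S$ with probability at least $\mathrm{vol}(S\cap Q)/(2\Delta^n)$. This event depends only on $Q$ and its neighbors, so it is independent across cubes whose indices are congruent modulo $3$. One congruence class carries at least a $3^{-n}$ share of $S$. The probability that $S$ contains no kept center is therefore at most $\exp(-\log^2(1/\delta)/C)$.

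Take a union bound over an $\eta/8$-net of starting points, which has $\delta^{-O(n)}$ elements. Moving the start by $\eta/8$ moves the endpoint by at most $\eta/4$ and keeps $|u-\kappa|\le2h$. This gives Definition 3 for every starting point. ∎

We can now state the first main result.

**Theorem 1.** Fix a regular problem of rank $r$ and any $\lambda\ge1$.

(a) With every $\delta$-decomposition, $Y\le c^*+C\delta^{2/3}$ almost surely.

(b) With probability at least $1-\delta$ over the beads, $Y\le c^*+C\delta^{\alpha}\log(1/\delta)$ almost surely. Here $\alpha=\alpha_{\rm box}$ for cubic beads and $\alpha=\alpha_{\rm ball}$ for round beads.

*Proof.* Every $\delta$-decomposition is $\delta^{1/3}$-safe, because $|\nabla\Psi|\le L$. So (a) follows from Lemma 1, and (b) from Lemmas 1 and 2. ∎

### B. A Family of Hard Problems

For the lower bounds, we construct problems in which displacement within a region actually takes place.

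Write $x=(s,x_\perp)\in\mathbb R\times\mathbb R^{n-1}$ and $u=(u_0,a,v_+,v_-)$, with $a\in\mathbb R^{r-1}$ and $v_\pm\in\mathbb R^{n-r}$. Let $\sigma=1/(8n)$. All of $X=[-9,9]^n$ is valid. The control $u_0$ ranges over $[-10,10]$, and every other control coordinate over $[-\sigma,\sigma]$.

A problem is specified by $p\in[1,2]^n$, $\gamma\in(0,1]$ and a $C^2$ curve $d:[-9,9]\to\mathbb R^{n-1}$. We require $|d|_\infty\le2$, $|d'|_\infty\le\sigma$, and $|d''|_\infty$ at most an absolute constant. With squares of vectors taken coordinatewise, set

$$\dot s=1,\qquad \dot x_\perp=d'(s)+(a,\ v_+^2-v_-^2),$$

$$\ell=\langle p,f\rangle+g,\qquad g=(u_0-s)^2+|a|^2+\gamma\big(|v_+|^2+|v_-|^2\big).$$

The start is $x_{\rm init}=(0,d(0))$, and the goal is $\{\langle p,x-x_{\rm init}\rangle\ge3\}$.

We have $1/2\le\langle p,f\rangle\le5/2$, and a trajectory from $x$ to $x'$ costs $\langle p,x'-x\rangle+\int g$. Hence $c^*=3$. Every solution lasts longer than one time unit and costs at least $3+\int g$. The problem is regular of rank $r$, with $\Psi=3-\langle p,x-x_{\rm init}\rangle$, $\kappa=(s,0,0,0)$, and a constant $L$ that depends only on $n$.

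Define the *offset* $o(x)=x_\perp-d(s)$, so that $\dot o=(a,v_+^2-v_-^2)$. For states $x,x'$ with $t=s'-s>0$, write $o(x')-o(x)=(\beta,\xi)\in\mathbb R^{r-1}\times\mathbb R^{n-r}$ and put

$$G(x,x')=|\beta|^2/t+\gamma|\xi|_1.$$

Fix a $\delta$-decomposition and a scale $h$ such that $1/h$ is an integer and

$$\delta\le h^{5/3},\qquad \max(h,\delta/h)\le\gamma. \tag{3}$$

Call $(x,x')$ *easy* if $t\in[h/2,4h]$ and $|(\beta,\xi)|_\infty\le\sigma^2t/4$.

Cut $X$ into cubes of diameter at most $h^3$. An *atom* is an intersection of one of these with a region that has positive volume. Let $R^\circ$ be the union of the atoms in $R$. Candidates have a density, so almost surely every candidate in $R$ lies in $R^\circ$.

The next lemma controls the infinitely many nodes of a run through finitely many batches of samples.

**Lemma 3.** With probability tending to $1$ as $\lambda\to\infty$, the following holds throughout the run. Whenever a node $x$ of cost at most $4$ is expanded, and $x'\in R^\circ$ makes $(x,x')$ easy, then from the end of that iteration on,

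$$\mathrm{cost}(R)\le\mathrm{cost}(x)+\langle p,x'-x\rangle+G(x,x')+Ch^3.$$

*Proof.* Divide the state–cost space $X\times[0,4]$ into finitely many classes of diameter at most $h^3$. Call an atom *relevant* to a class if some state of the class and some point of the atom form an easy pair. Let $\hat x$ be the first expanded node of a class, with ties broken in a fixed order. Every point $x''$ of a relevant atom satisfies

$$\hat t:=s''-\hat s\in[h/3,5h],\qquad |o(x'')-o(\hat x)|_\infty\le\sigma^2\hat t/2.$$

Consider the samples from $\hat x$ with $|u_0-\hat s|\le h$ and $\min(v_{+,j}^2,v_{-,j}^2)\le h^2$ for all $j$. If such a sample ends at $x''$, it is valid, because $\hat s\le8$ and $|\hat x_\perp|_\infty\le3$. It also has $\int g\le G(\hat x,x'')+Ch^3$, since

$$v_{+,j}^2+v_{-,j}^2=|v_{+,j}^2-v_{-,j}^2|+2\min(v_{+,j}^2,v_{-,j}^2).$$

The variables $\tau$ and $a$ are uniform, and each $v_{\pm,j}^2$ has density at least $1/(2\sigma^2)$ on $[0,\sigma^2]$. So the endpoints of these samples have a density on the atom with a positive lower bound independent of $\hat x$. There are finitely many classes and atoms. Hence, with probability tending to $1$, the first batch from each $\hat x$ places such a sample in every relevant atom.

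On this event, take $x$ and $x'$ as in the statement. Let $\hat x$ be the first expanded node of the class of $x$, and $x''$ its sample in the atom of $x'$. The two starting states, their costs, and the two endpoints each differ by at most $h^3$. The function $G$ is $C$-Lipschitz on the pairs involved, and $\mathrm{cost}(R)$ never increases. The bound follows. ∎

Divide $[0,1)$ into *windows* $I_i=[ih,(i+1)h)$. Given a solution in the tree, call window $i\ge2$ *quiet* if $\int g<h^3/12$ over $I_{i-2}\cup I_{i-1}\cup I_i$. Each time belongs to at most three such unions. So if $\int g<h^2/100$, at most $2+0.36/h$ windows fail to be quiet. In particular,

$$\text{a solution of cost below }3+h^2/100\text{ has more than }0.6/h\text{ quiet windows.} \tag{4}$$

**Lemma 4.** There is $C_1\ge1$, independent of $p,\gamma,d,h$ and the decomposition, with the following property. On the event of Lemma 3, every quiet window of a tree solution of cost at most $4$ contains a node $z$ of that solution whose region $R$ satisfies

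$$\langle p,z-z'\rangle\le C_1\big(h^3+\gamma|z-z'|\big)\qquad\text{for all }z'\in R^\circ. \tag{5}$$

*Proof.* If $u_0$ is constant on a window, then $\int(u_0-s)^2\,ds\ge h^3/12$ there. So if window $i$ is quiet, the solution has a node $x$ in $I_{i-2}$ and a node $z$ in $I_i$. Their times differ by between $h$ and $3h$. Write $o(z)-o(x)=(\beta,\xi)$. Quietness gives $|\beta|\le h^2$ by Cauchy–Schwarz, and $|\xi|_1\le h^3/\gamma\le h^2$.

For $z'\in R^\circ$ we have $|o(z')-o(z)|\le2|z-z'|\le2\delta$. By (3), the pair $(x,z')$ is easy, and

$$G(x,z')\le C\big(h^3+|z-z'|^2/h+\gamma|z-z'|\big)\le C\big(h^3+\gamma|z-z'|\big).$$

The ancestor $x$ was expanded no later than the iteration that admitted $z$. By (P2) and Lemma 3,

$$\mathrm{cost}(x)+\langle p,z-x\rangle\le\mathrm{cost}(z)\le\mathrm{cost}(x)+\langle p,z'-x\rangle+G(x,z')+Ch^3.$$

Comparing the two ends gives (5). ∎

Suppose $R$ is an axis-parallel box with lowest corner $z_R$. Then $R^\circ$ is dense in $R$, and $\langle p,z-z_R\rangle\ge|z-z_R|$. Letting $z'\to z_R$ in (5) gives

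$$|z-z_R|\le2C_1h^3\qquad\text{when }\gamma=1/(2C_1). \tag{6}$$

Thus the competition for a box drives these nodes into its corner.

### C. Lower Bound for the Cubic Grid

**Theorem 2.** For each small $\delta$ there is a regular problem of rank $r$, with $L=L(n)$, such that for every translate of the grid of cubes of diameter $\delta$,

$$\lim_{\lambda\to\infty}\mathbb P\big(Y\ge c^*+\delta^{2/3}/C\big)=1.$$

*Proof.* Take $p=(1,\dots,1)$ and $\gamma=1/(2C_1)$. Let $h$ be the largest reciprocal of an integer with $6C_1h^3\le\Delta/5$, so that $h\asymp\delta^{1/3}$ and (3) holds. Let the last coordinate of $d$ be $s\Delta/(4h)$, and let the others be zero.

Suppose windows $i-2$ and $i$ are both quiet, and consider the difference between the last coordinates of their nodes from Lemma 4. By (6), it lies within $4C_1h^3$ of $\Delta\mathbb Z$. On the other hand, $d$ contributes between $\Delta/4$ and $3\Delta/4$ to it, and the offset contributes at most $h^3/\gamma=2C_1h^3$ in absolute value. This contradicts $6C_1h^3\le\Delta/5$.

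Hence at most $1/(2h)+1$ windows are quiet. By (4), $Y\ge3+h^2/100$ on the event of Lemma 3. ∎

**Corollary 1.** For each $n\ge3$ there is one obstacle-free minimum-time problem with analytic dynamics such that, for all small $\delta$, the cubic grid gives

$$\lim_{\lambda\to\infty}\mathbb P\big(Y\ge c^*+\delta^{0.7}/C\big)=1.$$

*Proof.* Keep $p$, $\gamma$ and $h$ as above, but give the last coordinate of $d$ the derivative $\sigma(s/9)^{20}$. This derivative lies in $[0.25\Delta/h,\ 0.26\Delta/h]$ on a subinterval of $[0,1]$ of length $\asymp\delta^{1/30}$. The preceding contradiction applies there, since $d$ now contributes between $0.25\Delta$ and $0.78\Delta$. So every five consecutive windows of the subinterval carry $\int g\ge h^3/12$. The total is at least $h^2\delta^{1/30}/C\asymp\delta^{0.7}$.

Now replace $f$ by $f/\ell$ and minimize duration. Constant controls trace the same curves at the same costs. For fixed $u$, the advance in $s$ is a uniformly bi-Lipschitz function of the sampled duration. The density bound in Lemma 3 therefore persists, and the rest of the argument is unchanged. ∎

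**Remark 1.** The velocities of this system span $\mathbb R^n$, so Chow's condition holds. Every curve $C^1$-close to the optimal one is feasible up to reparametrization, so the optimum has positive dynamic clearance. The bound $c^*(1+K_c\delta/C_\Delta)$ of [1] therefore cannot hold with $K_c/C_\Delta$ independent of $\delta$ and $\lambda$. Greater accuracy requires more edges, and each edge can lose order $\delta$ to pruning.

### D. Lower Bound for All Decompositions

A general region has no distinguished corner, and the points satisfying (5) may fill a whole face. We show that for a random $p$ they still lie near a bounded number of *sites* on average.

**Lemma 5.** Let $\gamma=\sqrt{h^3/\delta}\le1$ and $w=\gamma\delta$. For each region $R$ and each $p\in[1,2]^n$, one can choose a finite set of sites such that every $z\in R^\circ$ satisfying (5) is within $Cw$ of a site. For uniform $p$, the expected number of sites of $R$ is at most $C$. The sites do not depend on $d$.

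*Proof.* Let $(z,p)$ and $(z',p')$ both satisfy (5), with $z,z'\in R^\circ$. Adding the two inequalities gives

$$\delta\langle p-p',z-z'\rangle\le2C_1\big(w^2+w|z-z'|\big).$$

Put $\mu=z-\delta p$ and $\mu'=z'-\delta p'$. Then

$$\langle\mu-\mu',z-z'\rangle\ge|z-z'|^2-2C_1\big(w^2+w|z-z'|\big).$$

So $|\mu-\mu'|\le w$ implies $|z-z'|\le Cw$, and hence $|p-p'|\le C\gamma$.

The possible values of $\mu$ form a set of diameter at most $C\delta$. Partition it into at most $C\gamma^{-n}$ nonempty pieces of diameter at most $w$, and choose one pair $(z_k,p_k)$ for each piece. Declare $z_k$ a site for $p$ when $|p-p_k|\le C\gamma$. The implication above gives the covering property. Each $z_k$ is a site with probability at most $C\gamma^n$, which gives the expectation. ∎

The sites may be spread very unevenly, for instance along favored routes. The next lemma, proved in the Appendix, gives a random curve that avoids any sparse arrangement, even after a perturbation of bounded variation. All its norms are sup norms.

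**Lemma 6.** Fix integers $k,J\ge1$. There is $\theta>0$ such that the following holds for large even $q$ and $h=q^{-(J+1)}$. There is a random smooth curve $D:\mathbb R\to\mathbb R^k$ with

$$|D|\le6,\qquad |D'|\le C_2Jq,\qquad |D''|\le C_2/h,$$

where $C_2$ is an absolute constant, and with the property below.

Let $S_i\subset\mathbb R^k$, $0\le i<1/h$, be any fixed sets with $|S_i|<\theta^J(qh)^{-k}$. With probability $1-o(1)$ as $q\to\infty$, uniformly in the sets, every $\omega:[0,1]\to\mathbb R^k$ with $\omega(0)=0$ and total variation at most $1$ satisfies

$$\#\big\{i:\ \mathrm{dist}\big(D(s)+\omega(s),S_i\big)\le qh\text{ for some }s\in I_i\big\}\le\frac1{4h}.$$

We now prove that both exponents in Theorem 1(b) are optimal.

**Theorem 3.** Fix $B,\epsilon>0$. For each small $\delta$ there is a distribution on regular problems of rank $r$, with $L=L(n)$, that has the following property. For every $\delta$-decomposition with at most $B\delta^{-n}$ regions, with probability at least $1-\epsilon$ over the problem,

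$$\lim_{\lambda\to\infty}\mathbb P\big(Y\ge c^*+\delta^{\alpha_{\rm ball}+\epsilon}\big)=1.$$

For decompositions into axis-parallel boxes, the same statement holds with $\alpha_{\rm box}$.

The distribution does not depend on the decomposition, so drawing the decomposition at random does not help.

*Proof.* Let $\alpha$ be the relevant exponent. We may assume $\epsilon\le0.1$. Fix an integer $J\ge2n/\epsilon$, and take the least even $q$ with

$$h=q^{-(J+1)}\le\delta^{\alpha/2+\epsilon/4}.$$

Then $h\sim\delta^{\alpha/2+\epsilon/4}$. Set $\gamma=\sqrt{h^3/\delta}$ for general regions and $\gamma=1/(2C_1)$ for boxes, and put $w=h^3/\gamma$. In both cases $\gamma\le1$, condition (3) holds, and $w\le h^2$.

*The random problem.* Let $\Lambda$ be the diagonal matrix with $r-1$ entries $h$, followed by $n-r$ entries $w/h$. Independently draw $p$ uniformly from $[1,2]^n$, $d_0$ uniformly from $[0,1]^{n-1}$, and $D$ from Lemma 6 with $k=n-1$. Put $d=d_0+\Lambda D$. All entries of $\Lambda$ are at most $h$, so $d$ meets the requirements of Section IV-B.

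*Counting sites.* For general regions use the sites of Lemma 5, and for boxes use the lowest corners. Let $S_i$ be the set of points $\Lambda^{-1}(\bar x_\perp-d_0)$ that lie in $[-8,8]^{n-1}$, as $(\bar s,\bar x_\perp)$ ranges over the sites with $(i-1)h\le\bar s<(i+2)h$. Averaging over $d_0$ and $p$ gives

$$\mathbb E\sum_i|S_i|\le CB\delta^{-n}\det\Lambda.$$

Call window $i$ *crowded* if $|S_i|\ge\theta^J(qh)^{-(n-1)}$. By Markov's inequality, more than $1/(4h)$ windows are crowded with probability at most

$$CB\theta^{-J}q^{n-1}\cdot\delta^{-n}h^{2r-1}w^{n-r}.$$

The last factor is the ratio of the two sides of (1). It is of order $1$ at $h=\delta^{\alpha/2}$ and is a power of $h$ with exponent at least $4$, so here it is $O(\delta^\epsilon)$. Since $q^{n-1}\le\delta^{-\epsilon/2}$, the probability tends to zero.

The sets $S_i$ are independent of $D$. Replace the crowded ones by empty sets and apply Lemma 6. With probability $1-o(1)$ over the problem, at most $1/(4h)$ windows are crowded and the conclusion of that lemma holds. Fix such a problem.

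*No cheap solution.* On the event of Lemma 3, suppose the tree contains a solution $x(\cdot)$ of cost below $3+h^2/100$. Put $\omega(s)=\Lambda^{-1}o(x(s))$. Then $\omega(0)=0$, and its total variation on $[0,1]$ is at most

$$\frac1h\int_0^1|a|+\frac{\gamma}{h^2}\int_0^1\big(|v_+|^2+|v_-|^2\big)\le\frac1{10}+\frac1{100}.$$

Moreover, $\Lambda^{-1}(x_\perp(s)-d_0)=D(s)+\omega(s)\in[-7,7]^{n-1}$.

By Lemma 4, together with Lemma 5 or (6), each quiet window contains a node within $Cw$ of a site. Their $s$-coordinates differ by at most $Cw\le h$. After scaling by $\Lambda^{-1}$, their other coordinates differ by at most $Ch\le qh$. So every quiet window is either crowded or counted in Lemma 6. At most $1/(2h)$ windows are therefore quiet, which contradicts (4).

Hence $Y\ge3+h^2/100\ge c^*+\delta^{\alpha+\epsilon}$. ∎

**Remark 2 (Scope).** The lower bounds are worst-case statements over Definition 1. They use constructed systems with additional controls that act at second order, and they do not show that a particular robot attains these exponents. The branching factor they require depends on the decomposition, and we claim no lower bound for small $\lambda$. Definition 1 excludes bang-bang optima and optima that touch obstacles, so Table I does not predict the path-length experiments of [1]. All results concern the limiting cost as $\delta\to0$, and the constants can grow rapidly with $n$.

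## V. Conclusion

We have shown that the shape of the regions determines the worst-case accuracy of Kino-PAX⁺ on regular problems of rank $r\le n-2$. For guarantees that hold at every branching factor, the cubic grid has exponent $2/3$, the worst possible. Random boxes improve on it. Random balls attain $2(n+r)/(3n+r-2)$, the best exponent for $O(\delta^{-n})$ regions of diameter $\delta$. Within this range of ranks, a linear rate is attainable up to a logarithm exactly when $r=n-2$.

We have not run experiments. Whether beads help at the coarse resolutions used on current GPUs remains open, as do the exponents for optima that touch obstacles.

## Appendix: Proof of Lemma 6

*The curve.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. For $1\le j\le J$ and $\nu\in\mathbb Z$, let $Z_{j,\nu}$ be independent and uniform on $[0,q^{-(j-1)}]^k$. Define

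$$D(s)=\sum_{j=1}^J\sum_{\nu\in\mathbb Z}Z_{j,\nu}\,\chi(q^js-\nu).$$

At most three terms of each level are nonzero at any $s$. Level $j$ therefore contributes at most $3q^{1-j}$ to $|D|$, $O(q)$ to $|D'|$ and $O(q^{j+1})$ to $|D''|$. Summing gives the three bounds.

*Heavy boxes.* A level-$j$ box is a half-open cell of the grid $q^{-j}\mathbb Z^k$. For $j\ge1$, call it *heavy for $i$* if it contains more than $(\theta q^k)^{-1}$ times as many points of $S_i$ as its level-$(j-1)$ parent. Each parent has at most $\theta q^k$ heavy children. Let $H_{i,j}$ be the union of the level-$j$ boxes that are heavy for $i$.

Every point of $S_i$ lies in some $H_{i,j}$ with $1\le j\le J$. Otherwise its level-$J$ box would contain at most $(\theta q^k)^{-J}|S_i|<1$ points, because $qh=q^{-J}$.

*Discretizing $\omega$.* Given $\omega$, choose $s_i\in I_i$ for every $i$, taking a witnessing time if window $i$ is counted in the lemma. Let $\omega_{i,j}$ be a nearest point of $q^{-j}\mathbb Z^k$ to $\omega(s_i)$. We have $|D(s_i)-D(ih)|\le C_2Jq^{-J}$. So each counted window satisfies, for some $j$,

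$$\mathrm{dist}\big(D(ih)+\omega_{i,j},\,H_{i,j}\big)\le C_3q^{-j},\qquad C_3=C_2J+2. \tag{7}$$

Fix $j$ and a residue class of $i$ modulo $2q^{-j}/h$. The class has $N=q^j/2$ members. Along it, starting from $0$, the integer vectors $q^j\omega_{i,j}$ have total variation at most $q^j+N=3N$. Their increments consist of $kN$ integers whose absolute values sum to at most $3kN$. Over all $\omega$ and all choices of the $s_i$, there are thus at most $2^{kN}\binom{4kN}{kN}\le32^{kN}$ such sequences.

*One sequence.* Fix one of these sequences. The indices $\nu(i)=\lfloor q^jih\rfloor$ of the class are spaced two apart. Condition on all variables other than the $Z_{j,\nu(i)}$. Each $D(ih)$ is then $Z_{j,\nu(i)}$ plus a constant, so the events (7) are independent.

The point $D(ih)+\omega_{i,j}$ is uniform on a cube of side $q^{-(j-1)}$. For $q\ge C_3$, the $C_3q^{-j}$-neighborhood of that cube meets at most $4^k$ parents, and hence at most $4^k\theta q^k$ heavy boxes. So (7) has probability at most $C_4\theta$, where $C_4=4^k(2C_3+1)^k$.

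*Union bound.* The probability that some sequence satisfies (7) for at least $N/(4J)$ members of the class is at most

$$32^{kN}\,2^N\,(C_4\theta)^{N/(4J)}.$$

Choose $\theta=\theta(k,J)$ so small that this is at most $e^{-N}\le e^{-q/2}$. There are at most $Jq^{J+1}$ pairs of a level and a class. So with probability $1-o(1)$, for every $\omega$, each level accounts for at most $1/(4Jh)$ counted windows. Summing over the $J$ levels proves the lemma. ∎
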